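\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gaussian}{\mathcal{N}}
\newcommand{\deq}{\mathrel{\mathop{:}}=}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of the Extended Kalman Filter\\ is a Structural
Stability Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

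\begin{document}
\maketitle

\begin{abstract}
When its process noise is zero or proportional to its covariance, the
extended Kalman filter is a natural gradient descent on the trajectories
of a dynamical system. The standard convergence proofs miss these
filters: they need a lower bound on the covariance, which collapses along
strongly contracting directions.

We give a necessary and sufficient condition for uniform local
exponential convergence of the extended Kalman filter. It holds for any
process noise, singular or not, on any compact set of trajectories with
invertible Jacobians. For a detectable diffeomorphism of a closed
manifold and zero process noise, it says that the filter converges if and
only if the diffeomorphism is \emph{structurally stable}.

With fading memory, on a chain transitive set, we find the exact learning
rate above which convergence is robust. It is an invariant of the
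dynamics, read off the finest dominated splitting. At any positive
learning rate the filter converges locally along almost every trajectory.
Yet for each learning rate, there is a fully observed quadratic system on
which it diverges from almost every initial estimate, without any noise.
\end{abstract}

\paragraph{Overview.}
Take a system with state $s_t$, known inputs $u_t$ and outputs $y_t$,
\begin{equation}
\label{eq:syst}
s_t=f(s_{t-1},u_t),\qquad y_t=h(s_t,u_t).
\end{equation}
The extended Kalman filter computes from the outputs an estimate
$\hat s_t$ and a covariance matrix $P_t$. Ollivier \cite{Oll19} showed
that it is an online natural gradient descent on the trajectories of
\eqref{eq:syst}, with Fisher metric proportional to $P_t^{-1}$. Zero
process noise, $Q=0$, gives the learning rate $1/t$. Multiplying $P_t$ by
$1+\alpha$ at each step (\emph{fading memory}, or covariance inflation)
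gives the constant learning rate $\eta=\alpha/(1+\alpha)$. He raised the
question of a convergence proof, and noted that stochastic gradient
theory does not supply one.

Neither does the usual theory of the filter. It uses the Fisher metric as
a Lyapunov function, which requires $P_t$ to be bounded below. For these
filters $P_t$ decays exponentially in some direction as soon as the
system contracts faster than the memory fades.

We determine when convergence holds.
\begin{itemize}
\item Without fading memory, and for any $Q\geq 0$, the filter converges
if and only if the system is detectable and no bounded cotangent orbit
annihilates $Q$ (Thm.~\ref{thm:main}). For $Q=0$ on a closed manifold,
the second condition is structural stability of $f$
(Cor.~\ref{cor:struct}).
\item With fading memory and $Q=0$, on a chain transitive set,
convergence is robust if and only if $\eta$ exceeds an explicit critical
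value, which does not depend on the observations (Thm.~\ref{thm:crit}).
\item For any $\eta>0$, the filter converges locally along almost every
trajectory, at rate $(1-\eta)^{t/2}$ (Thm.~\ref{thm:ae}). The word
``almost'' cannot be removed, even with an exact model and exact
observations of the whole state (Thm.~\ref{thm:div}).
\end{itemize}

All the convergence proofs use the corrected metric $(P_t-B_t)^{-1}$,
where $B_t$ is a small \emph{indefinite} form built from the dynamics.
Along contracted directions $B_t$ is negative and makes up for the
collapse of $P_t$. Along the others it is positive, and the inequality
$P_t>B_t$, which the filter preserves, shows that no collapse occurs. For
the converse in Theorem~\ref{thm:main}, we show that a convergent filter
would determine the component of the initial state along a bounded
cotangent orbit exponentially fast, and that the Fisher information does
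not allow this.

\paragraph{Example: a homoclinic tangency.}
Let a planar map have a saddle with multipliers $|\mu_s|<1<|\mu_u|$,
whose stable and unstable manifolds are tangent along some orbit. While
this orbit leaves the saddle, the covariance collapses onto the unstable
manifold, and the filter stops correcting transverse errors. After the
tangency, these are the errors that grow. We will see that model errors
are then amplified by an unbounded factor unless $\eta\geq 1-\mu_s^2$,
whatever is observed (Prop.~\ref{prop:tangency}). For a H\'enon map with
Jacobian $\pm0.3$ and such a tangency, this requires $\eta>0.91$.

\paragraph{Does this cover large initial errors?}
No. The convergence results are local, as they must be: the filter can
fail from a distant starting point even for a scalar observable system
\cite{Kre02}. We work in discrete time, with invertible Jacobians. Also,
convergence will mean uniform exponential convergence. Thus the static
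case $f=\Id$, $Q=0$, where the error decays like $1/t$, lies on the
negative side of the criterion. Theorem~\ref{thm:main} shows that this is
also the dividing line between bounded and unbounded amplification of
model errors.

\paragraph{Related work.}
Local convergence of the extended Kalman filter is proved in
\cite{BBJ88,SG95,RSU98,Kre02,BS15}, among others. These give sufficient
conditions. They rest on two-sided bounds on $P_t$, either assumed or
derived from observability and nondegenerate process noise. This includes
the fading-memory filter of \cite{RSU98}; see the discussion in
\cite[\S4.3]{BS15}.

For linear time-invariant systems, the exact condition for exponential
stability is detectability together with the absence of uncontrollable
eigenvalues on the unit circle \cite{CGS84,dSGG86}.
Theorem~\ref{thm:main} is its nonlinear counterpart. For linear
time-varying systems, uniform detectability and stabilizability suffice
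\cite{AM81}. Stability of linear filters without stabilizability, in
general not exponential, is studied in \cite{And71,NZ16,RQM26}. The
collapse of the covariance for $Q=0$ is proved for linear systems in
\cite{GGA17,BGA17}, and \cite{GCB18} point out that transient growth in
the collapsed directions amplifies model error. The closest nonlinear
result is \cite{GH13}, where an ensemble filter with suitable inflation
is shown to track a uniformly hyperbolic system. The optimal filter for
such systems is treated in \cite{OKB21}.

Several tools come from dynamics. Criteria by absence of bounded orbits
are due to Sacker--Sell, Selgrade and Ma\~n\'e \cite{SS74,Sel75,Man77},
and their expression through indefinite quadratic forms goes back to
\cite{Lew80,MSK03}. Pilyugin and Tikhomirov \cite{PT10} characterize
structural stability by Lipschitz shadowing, and we use Ma\~n\'e's
theorem in the same way. Making a Lyapunov function strict by adding an
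auxiliary function is a familiar device in control \cite{GMTT05}.
Theorems~\ref{thm:ae} and~\ref{thm:div} parallel Lyapunov's stability
theorem for regular systems and Perron's counterexample \cite{Per30}.

\paragraph*{Notation conventions.}
Tangent vectors $\xi$ are columns and cotangent vectors $\ell$ are rows.
Hats denote quantities used by the filter. The Jacobian of the step from
$t-1$ to $t$ is $F_t$ (it is $F_{t-1}$ in \cite{Oll19}). Symmetric
matrices are ordered as quadratic forms. The constants $c,C>0$ may change
from line to line.

\section{Trajectories and Their Linearization}

Let $f$ and $h$ be of class $C^2$, with states in $\R^d$; closed
manifolds are covered in Appendix~\ref{sec:charts}. Let $Q(s,u)\geq0$ and
$R(s,u)>0$ be continuous symmetric matrices, the process and observation
covariances given to the filter.

On two-sided sequences $\omega=(s_t,u_t)_{t\in\Z}$ we use the shift
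$(T\omega)_t\deq\omega_{t+1}$ and the distance
$\dist(\omega,\omega')\deq\sup_t2^{-|t|}\min(1,|\omega_t-\omega'_t|)$.

\begin{defi}[Trajectory space]
A \emph{trajectory} is a sequence with $s_t=f(s_{t-1},u_t)$ for all
$t\in\Z$. We fix a nonempty compact set $\Omega$ of trajectories with
$T\Omega=\Omega$. Along $\omega\in\Omega$ we set
\[
F_t\deq\frac{\partial f}{\partial s}(s_{t-1},u_t),\quad
H_t\deq\frac{\partial h}{\partial s}(s_t,u_t),\quad
Q_t\deq Q(s_{t-1},u_t),\quad R_t\deq R(s_t,u_t)
\]
and $G_t\deq F_t\cdots F_1$. We assume that the $F_t$ are invertible.

A \emph{$\delta$-trajectory} is a sequence $\tilde\omega=(s_t,u_t)$ with
$\dist(T^t\tilde\omega,\Omega)\leq\delta$ for all $t$. Its \emph{model
errors} are $w_t\deq s_t-f(s_{t-1},u_t)$.
\end{defi}

For instance, $\Omega$ may be the set of orbits in a compact invariant
set of a diffeomorphism. A sequence that stays close enough to this set,
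with small enough model errors, is then a $\delta$-trajectory. In
general, there is $C_0\geq1$ such that $|w_t|\leq C_0\delta$ along any
$\delta$-trajectory with $\delta\leq1/4$.

A \emph{tangent orbit} along $\omega$ is a sequence with
$\xi_t=F_t\xi_{t-1}$. A \emph{cotangent orbit} is a sequence with
$\ell_{t-1}=\ell_tF_t$. They are the tangent and cotangent vectors of
trajectory space, written in the successive charts $s_t$. The pairing
$\ell_t\xi_t$ does not depend on $t$.

\begin{defi}[Detectability, transversality]
\label{def:cond}
Let $\alpha\geq0$. The system is \emph{$\alpha$-detectable} if no
$\omega\in\Omega$ has a nonzero tangent orbit with
\[
H_t\xi_t=0\ \text{ for all }t\leq0,\qquad
\sup_{t\leq0}\,(1+\alpha)^{t/2}|\xi_t|<\infty.
\]
It is \emph{detectable} if it is $0$-detectable. It is \emph{transverse}
if no $\omega\in\Omega$ has a nonzero cotangent orbit with
\[
\ell_tQ_t=0\ \text{ for all }t\in\Z,\qquad \sup_{t\in\Z}|\ell_t|<\infty.
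\]
\end{defi}

If the linearized system is observable over windows of some fixed length,
for instance if $h(s,u)=s$, then it is $\alpha$-detectable for every
$\alpha$.

\section{Kalman Filtering and Convergence}

\begin{defi}[Extended Kalman filter]
\label{def:ekf}
Fix $\alpha\geq0$ and $P_0>0$. Given $\hat s_0$ and observations
$y_t=h(s_t,u_t)+v_t$, the filter computes, for $t\geq1$,
\begin{align*}
\hat s_{t|t-1}&\gets f(\hat s_{t-1},u_t)\\
P_{t|t-1}&\gets(1+\alpha)\hat F_tP_{t-1}\hat F_t^\top+\hat Q_t\\
K_t&\gets P_{t|t-1}\hat H_t^\top
 \bigl(\hat H_tP_{t|t-1}\hat H_t^\top+\hat R_t\bigr)^{-1}\\
P_t&\gets(\Id-K_t\hat H_t)P_{t|t-1}\\
\hat s_t&\gets\hat s_{t|t-1}+K_t\bigl(y_t-h(\hat s_{t|t-1},u_t)\bigr).
\end{align*}
Here $\hat F_t,\hat Q_t$ are $\partial f/\partial s$ and $Q$ at
$(\hat s_{t-1},u_t)$, and $\hat H_t,\hat R_t$ are $\partial h/\partial s$
and $R$ at $(\hat s_{t|t-1},u_t)$. We speak of \emph{Jacobian errors at
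most $\delta$} if arbitrary matrices of norm at most $\delta$ are added
to $\hat F_t$ and $\hat H_t$. The error of the filter is
$e_t\deq\hat s_t-s_t$.
\end{defi}

The natural gradient descents of \cite{Oll19} with constant $\alpha$ are
the case $Q=0$. Since $R$ may depend on the state, the exponential family
outputs considered there are included.

We will use the inequality $P_t\leq P_{t|t-1}$ and the Joseph form of the
update,
\begin{equation}
\label{eq:joseph}
P_t=M_tP_{t|t-1}M_t^\top+K_t\hat R_tK_t^\top,\qquad
M_t\deq\Id-K_t\hat H_t.
\end{equation}
We also set $A_t\deq M_t\hat F_t$.

\begin{defi}[Convergence]
\label{def:conv}
Each property below is required to hold for some constants $\delta>0$,
$C$ and $0<\lambda<1$, at all times $t$.

The filter is \emph{convergent} if along every $\omega\in\Omega$, with
exact observations and Jacobians, $|e_0|\leq\delta$ implies
$|e_t|\leq C\lambda^t|e_0|$.

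It has \emph{finite gain} if along every $\delta$-trajectory, with exact
observations and Jacobians, $e_0=0$ implies
$|e_t|\leq C\max_{1\leq k\leq t}|w_k|$.

It is \emph{robustly convergent} if along every $\delta$-trajectory,
whenever $|e_0|$, the $|v_k|$ and the Jacobian errors are at most
$\delta$,
\begin{equation}
\label{eq:robust}
|e_t|\leq C\lambda^t|e_0|
 +C\max_{1\leq k\leq t}\lambda^{t-k}\bigl(|w_k|+|v_k|\bigr).
\end{equation}
\end{defi}

For a robustly convergent filter and Gaussian $v_k$ of small variance
$\sigma^2$, a union bound gives \eqref{eq:robust} up to time $n$ with
probability at least $1-Cn\exp(-c/\sigma^2)$.

\section{Statement of the Criterion}

\begin{thm}[Convergence of the extended Kalman filter]
\label{thm:main}
Let $\alpha=0$ and let $Q\geq0$ be arbitrary. The following are
equivalent:
\begin{enumerate}
\item[(i)] the filter is convergent;
\item[(ii)] the filter has finite gain;
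\item[(iii)] the filter is robustly convergent;
\item[(iv)] the system is detectable and transverse.
\end{enumerate}
\end{thm}

Condition (iv) involves no quantity computed by the filter. So
convergence does not depend on $P_0$, on $R$, or on the coordinates,
although the filter itself depends on all three. It depends on $Q$ only
through the range of $Q$. For $Q>0$ transversality is automatic. For a
linear time-invariant system, (iv) is the eigenvalue condition of
\cite{CGS84,dSGG86}.

Recall that a diffeomorphism is \emph{structurally stable} if it is
topologically conjugate to every diffeomorphism close to it in the $C^1$
topology.

\begin{cor}[Zero process noise]
\label{cor:struct}
Let $f$ be a $C^2$ diffeomorphism of a closed manifold, let $\Omega$ be
the set of its orbits, and let $Q=0$, $\alpha=0$. Then the filter is
convergent if and only if the system is detectable and $f$ is
structurally stable.
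\end{cor}

Thus, given detectability, the natural gradient with learning rate $1/t$
converges exponentially on Anosov and Morse--Smale systems. It also
withstands persistent model errors there, although it models none. On the
other hand, structurally stable systems are not dense \cite{New70}. So
there are $C^2$-open sets of systems on which this filter is neither
convergent nor of finite gain, for any choice of $h$, $R$, $P_0$ and
charts.

\section{Proof of Theorem~\ref{thm:main}}

Clearly (iii) implies (i) and (ii). We prove that (iv) implies (iii),
keeping $\alpha\geq0$ arbitrary for later use, and then that each of (i)
and (ii) implies (iv).

\subsection{From Bounded Orbits to Quadratic Forms}

\begin{lem}[Finite windows]
\label{lem:window}
If the system is $\alpha$-detectable, there are $N\geq1$ and $C$ such
that all tangent orbits satisfy
\begin{equation}
\label{eq:windowD}
(1+\alpha)^N|\xi_0|^2\leq\tfrac13|\xi_{-N}|^2
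 +C\sum_{-N<k\leq0}|H_k\xi_k|^2.
\end{equation}
If it is transverse, there are $N\geq1$ and $c,C>0$ such that all
cotangent orbits satisfy
\begin{equation}
\label{eq:windowT}
|\ell_{-N}|^2+|\ell_N|^2-2|\ell_0|^2
 +C\sum_{|k|\leq N}\ell_kQ_k\ell_k^\top\geq c\,|\ell_0|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\phi$ and $\psi\geq0$ be continuous on a compact space, with
$\phi>0$ on $\{\psi=0\}$. Then $\phi+C\psi\geq c>0$ for large $C$. We
apply this on the product of $\Omega$ and the unit sphere.

For \eqref{eq:windowT}, it is therefore enough to find $N$ such that
$|\ell_{-N}|^2+|\ell_N|^2>2|\ell_0|^2$ for all nonzero orbits with
$\ell_kQ_k=0$ on $[-N,N]$. Suppose that for each $N$ some orbit violates
this, and let $k_N$ maximize $|\ell_k|$ on $[-N,N]$. If $N-|k_N|$ is
unbounded, pass to a subsequence where it tends to infinity, and move the
origin of time to $k_N$. If it is bounded, then
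$|\ell_{k_N}|\leq C\max(|\ell_{-N}|,|\ell_N|)\leq C|\ell_0|$ because the
$F_t^{\pm1}$ are bounded, and we keep the origin. In both cases, after
normalizing $|\ell_0|=1$, we have orbits that are uniformly bounded and
annihilate $Q$ on intervals exhausting $\Z$. A limit point contradicts
transversality.

For \eqref{eq:windowD}, put $\xi'_k\deq(1+\alpha)^{k/2}\xi_k$. Suppose
that for each $N$ some nonzero orbit has $H_k\xi_k=0$ on $(-N,0]$ and
$|\xi'_{-N}|^2\leq3|\xi'_0|^2$. Let $k_N$ maximize $|\xi'_k|$ on
$[-N,0]$. Move the origin to $k_N$ if $N+k_N$ is unbounded, and keep it
otherwise. As above, a limit point contradicts $\alpha$-detectability.
\end{proof}

\begin{lem}[Indefinite form]
\label{lem:form}
If the system is transverse, there are $m>0$ and symmetric matrices
$B(\omega)$, continuous in $\omega\in\Omega$, such that
\[
F_1B(\omega)F_1^\top+Q_1-B(T\omega)\geq2m\Id.
\]
\end{lem}

\begin{proof}
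Let $\phi(\omega,\ell)$ be quadratic in $\ell$ and continuous, and write
$\phi_k\deq\phi(T^k\omega,\ell_k)$ along a cotangent orbit. Then
$\phi_k-\phi_0=V_{-1}-V_0$ for another such form $V$, namely
$V_0=-(\phi_1+\dots+\phi_k)$ if $k>0$, and
$V_0=\phi_{k+1}+\dots+\phi_0$ if $k<0$. Applying this to each term of
\eqref{eq:windowT} gives a form $V$ with
\[
V_{-1}-V_0+C'\ell_0Q_0\ell_0^\top\geq c\,|\ell_0|^2,\qquad C'=(2N+1)C.
\]
Define $B$ by $V_0=C'\ell_0B(\omega)\ell_0^\top$, shift time by one step,
and use $\ell_0=\ell_1F_1$.
\end{proof}

These two proofs use only the continuity and invertibility of
$\omega\mapsto F_1$, so they also apply to rescaled Jacobians.

\subsection{A Corrected Fisher Metric}

Call a run of the filter \emph{$r$-close up to time $t$} if the true
sequence is an $r$-trajectory, the Jacobian errors are at most $r$, and
$|e_k|\leq r$ for $0\leq k<t$. On any window of fixed length in $[1,t]$,
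the matrices $\hat F_k,\hat H_k,\hat Q_k,\hat R_k$ then differ from those
of a single trajectory of $\Omega$ by $o(1)$ as $r\to0$, uniformly.

\begin{lem}[Upper bound on the covariance]
\label{lem:upper}
If the system is $\alpha$-detectable, there are $r>0$ and $C$ such that
every run which is $r$-close up to time $t$ has
$\norm{P_k}+\norm{K_k}\leq C$ for $1\leq k\leq t$.
\end{lem}

\begin{proof}
We compare with a suboptimal estimator, as in \cite{AM81}. Treat the
matrices of the run as constants. Then $P_k$ is the error covariance of
the optimal estimate $\hat z_k$ in the linear model with
$z_0\sim\gaussian(0,P_0)$,
$z_k=\sqrt{1+\alpha}\,\hat F_kz_{k-1}+\gaussian(0,\hat Q_k)$, and outputs
$\hat H_kz_k+\gaussian(0,\hat R_k)$.

On a window $(j,j+N]\subset[1,t]$, let $\Gamma$ and $\mathcal O$ send
$z_j$ to the noiseless values of $z_{j+N}$ and of the $N$ outputs. By
\eqref{eq:windowD}, for small $r$,
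$|\Gamma z|^2\leq\frac12|z|^2+C|\mathcal Oz|^2$. So the linear map
$(z/\sqrt2,\sqrt C\,\mathcal Oz)\mapsto\Gamma z$ has norm at most $1$.
Extending it by zero on the orthogonal complement of its domain gives
$\Gamma=X+Y\mathcal O$ with $\norm X^2\leq\frac12$ and $\norm Y^2\leq C$.

Estimate $z_{j+N}$ by $X\hat z_j$ plus $Y$ applied to the outputs of the
window. The error is $X(\hat z_j-z_j)$ plus an independent term with
bounded covariance. By optimality,
$\norm{P_{j+N}}\leq\frac12\norm{P_j}+C$. Since also
$\norm{P_k}\leq C(\norm{P_{k-1}}+1)$, the $P_k$ are bounded. The bound on
$K_k$ follows from \eqref{eq:joseph}.
\end{proof}

For such runs we can fix $\kappa>0$ with
$\hat R_k\geq\kappa\hat H_k\hat H_k^\top$. If the Jacobian errors are at
most $\delta$, Taylor's formula for $f$ and $h$ gives
\begin{equation}
\label{eq:taylor}
|e_k-A_ke_{k-1}|\leq
C\bigl((|e_{k-1}|+\delta)\,|e_{k-1}|+|w_k|+|v_k|\bigr).
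\end{equation}
The next lemma is the main step. It assumes no lower bound on $P$.

\begin{lem}[Corrected covariance]
\label{lem:key}
Assume $\hat R_t\geq\kappa\hat H_t\hat H_t^\top$. Let $B_{t-1},B_t$ be
symmetric, and let $1\leq g\leq1+\alpha$ and $m>0$ satisfy
\begin{gather}
\label{eq:key1}
g\hat F_tB_{t-1}\hat F_t^\top+\hat Q_t-B_t\geq m\Id,\\
\label{eq:key2}
m/2+\norm{B_t}+2\norm{B_t}^2/m\leq\kappa.
\end{gather}
Then the matrices $W_k\deq P_k-B_k$ satisfy
\begin{equation}
\label{eq:key}
W_t\geq g\,A_tW_{t-1}A_t^\top+\tfrac m4\Id.
\end{equation}
\end{lem}

\begin{proof}
Since $P_{t-1}\geq0$ and $g\leq1+\alpha$, \eqref{eq:key1} gives
$P_{t|t-1}\geq g\hat F_tW_{t-1}\hat F_t^\top+B_t+m\Id$. By
\eqref{eq:joseph},
\[
W_t-gA_tW_{t-1}A_t^\top\geq
\Delta\deq M_t(B_t+m\Id)M_t^\top+K_t\hat R_tK_t^\top-B_t.
\]
Split a row vector as $\ell=a+b$ with $a\deq\ell M_t$ and
$b\deq\ell K_t\hat H_t$. The term $aB_ta^\top$ cancels in
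$\ell\Delta\ell^\top$, leaving
\begin{align*}
\ell\Delta\ell^\top
&\geq m|a|^2+\kappa|b|^2-2aB_tb^\top-bB_tb^\top\\
&\geq\tfrac m2|a|^2+\bigl(\kappa-\norm{B_t}-2\norm{B_t}^2/m\bigr)|b|^2
\geq\tfrac m2\bigl(|a|^2+|b|^2\bigr)\geq\tfrac m4|\ell|^2.\qedhere
\end{align*}
\end{proof}

When $W_k>0$ we write $\norm e_k\deq(e^\top W_k^{-1}e)^{1/2}$. Note that
$A_kW_{k-1}A_k^\top\leq\lambda^2W_k$ means
$\norm{W_k^{-1/2}A_kW_{k-1}^{1/2}}\leq\lambda$, that is,
$\norm{A_ke}_k\leq\lambda\norm e_{k-1}$ for all $e$.

\begin{prop}[Sufficient condition]
\label{prop:suff}
Assume $\alpha$-detectability. Assume that there are $m>0$, continuous
symmetric $B(\omega)$, and a continuous $g\colon\Omega\to[1,1+\alpha]$
with
\begin{equation}
\label{eq:suff}
g(\omega)F_1B(\omega)F_1^\top+Q_1-B(T\omega)\geq2m\Id.
\end{equation}
Then the filter is robustly convergent.
\end{prop}

\begin{proof}
As $Q_1\geq0$, \eqref{eq:suff} persists when $B$ and $m$ are multiplied
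by the same factor in $(0,1)$. So we may assume that every $B(\omega)$
satisfies \eqref{eq:key2} and $P_0-B(\omega)\geq\frac m4\Id$.

Consider a run along $\tilde\omega$ which is $r$-close up to time $t$.
Choose $\omega^k\in\Omega$ within $r$ of $T^k\tilde\omega$, so that
$\dist(T\omega^{k-1},\omega^k)\leq3r$, and put $B_k\deq B(\omega^k)$. For
small $r$, uniform continuity gives \eqref{eq:key1} at each time
$1\leq k\leq t$, with $g=g(\omega^{k-1})$. By induction from
\eqref{eq:key}, and by Lemma~\ref{lem:upper},
\[
\tfrac m4\Id\leq W_k\leq\bar w\Id\qquad(0\leq k\leq t)
\]
for a constant $\bar w$. So the norms $\norm\cdot_k$ are uniformly
equivalent to $|\cdot|$, and \eqref{eq:key} gives
$A_kW_{k-1}A_k^\top\leq(1-\frac m{4\bar w})W_k$. These constants remain
valid when $r$ decreases. By \eqref{eq:taylor}, for small $r$ there is
$\lambda_1<1$ with
\[
\norm{e_k}_k\leq\lambda_1\norm{e_{k-1}}_{k-1}+C(|w_k|+|v_k|).
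\]
This yields \eqref{eq:robust} at time $t$, for any fixed
$\lambda\in(\lambda_1,1)$. Choose $\delta\leq r$ so small that the
right-hand side of \eqref{eq:robust} is at most $r$. Then the run is
$r$-close up to time $t+1$, and we conclude by induction.
\end{proof}

With $g=1$ and Lemma~\ref{lem:form}, this proves that (iv) implies (iii).

\subsection{Necessity: Information on the Initial State}

Now let $\alpha=0$. Along $\omega\in\Omega$, with $e_0=0$ and no
disturbances, the filter stays on $\omega$. For this run put
$\Psi_{t,k}\deq A_t\cdots A_{k+1}$ and $\Psi_t(\omega)\deq\Psi_{t,0}$.

\begin{lem}
\label{lem:lin}
If (i) or (ii) holds, there are $C$ and $\lambda<1$ such that
\begin{equation}
\label{eq:lin}
\norm{\Psi_t(\omega)}\leq C\lambda^t\qquad(\omega\in\Omega,\ t\geq0).
\end{equation}
\end{lem}

\begin{proof}
Fix $\omega$ and $t$. Take $e_0=\eps\xi$, and modify the states of
$\omega$ at times $1,\dots,t$ so that the model errors at these times are
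$\eps w_1,\dots,\eps w_t$. This is an $O(\eps)$-trajectory. The gains are
continuous in $\eps$, and $M_k=A_kF_k^{-1}$ at $\eps=0$, so
\[
\lim_{\eps\to0}e_t/\eps=\Psi_t\xi-\sum_{k=1}^t\Psi_{t,k-1}F_k^{-1}w_k.
\]
Under (i), take $w_k=0$. Under (ii), take $\xi=0$ and let $F_k^{-1}w_k$
be a unit vector along the $i$-th row of $\Psi_{t,k-1}$. Summing over $i$
gives $\sum_{k=0}^{t-1}\norm{\Psi_{t,k}}\leq C$, where we may take
$C\geq1$. Hence
\[
(t-k)\norm{\Psi_{t,k}}\leq
\sum_{j=k}^{t-1}\norm{\Psi_{t,j}}\,\norm{\Psi_{j,k}}\leq C^2.
\]
So $\norm{\Psi_{k+n,k}}\leq\frac12$ for $n\geq2C^2$, which gives
\eqref{eq:lin}.
\end{proof}

\begin{lem}[Information inequality]
\label{lem:info}
Assume \eqref{eq:lin}. There is $C$ such that every bounded cotangent
orbit with $\ell_kQ_k=0$ for all $k$ satisfies
\begin{equation}
\label{eq:info}
|\ell_0\xi|^2\leq C\lambda^{2t}|\ell_0|^2\sum_{k=0}^t|G_k\xi|^2
\qquad(\xi\in\R^d,\ t\geq0).
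\end{equation}
The constant $C$ depends neither on $\omega$ nor on $\sup_k|\ell_k|$.
\end{lem}

\begin{proof}
Consider the linear model with $z_0\sim\gaussian(0,P_0)$,
$z_k=F_kz_{k-1}+\gaussian(0,Q_k)$ and outputs $H_kz_k+\gaussian(0,R_k)$.
Let $\hat z_t$ be its Kalman estimate, and let $\Pi_t$ be the covariance
of the \emph{initial} state $z_0$ given the first $t$ outputs.

The error $z_t-\hat z_t$ equals $\Psi_tz_0$ plus a term independent of
$z_0$. So the conditional cross-covariance of $z_t$ and $z_0$ is
$\Psi_tP_0$, and the cross-covariance of the $t$-th innovation and $z_0$
is $Y_t\deq H_tF_t\Psi_{t-1}P_0$. That innovation has covariance at least
$R_t$, so
\[
0\leq\Pi_{t-1}-\Pi_t\leq Y_t^\top R_t^{-1}Y_t.
\]
Thus $\Pi_t$ has a limit $\Pi_\infty$, and
$\norm{\Pi_t-\Pi_\infty}\leq C\lambda^{2t}$.

Since $\ell_kQ_k=0$, we have $\ell_tz_t=\ell_0z_0$ almost surely.
Therefore $\ell_0\Pi_t=\ell_t\Psi_tP_0$, which tends to $0$ because
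$\ell_t$ is bounded. So $\ell_0\Pi_\infty=0$, and
\[
\ell_0\Pi_t\ell_0^\top\leq C\lambda^{2t}|\ell_0|^2.
\]
On the other hand, given $z_0$, the outputs have means $H_kG_kz_0$ and
joint covariance at least $\diag(R_1,\dots,R_t)$. So their information is
at most the Fisher information of the noiseless trajectory:
\[
\Pi_t^{-1}\leq P_0^{-1}+\sum_{k=1}^tG_k^\top H_k^\top R_k^{-1}H_kG_k.
\]
We conclude by
$|\ell_0\xi|^2\leq(\ell_0\Pi_t\ell_0^\top)(\xi^\top\Pi_t^{-1}\xi)$.
\end{proof}

\begin{prop}
If \eqref{eq:lin} holds, the system is detectable and transverse.
\end{prop}

\begin{proof}
Let a tangent orbit be bounded and satisfy $H_k\xi_k=0$ on $k\leq0$.
Whatever the gains, $A_k\xi_{k-1}=\xi_k$ for these $k$. So
$\xi_0=\Psi_t(T^{-t}\omega)\xi_{-t}$, which tends to $0$. This proves
detectability.

Suppose that a nonzero bounded cotangent orbit along $\omega$ annihilates
$Q$. Let $X$ be the closure of
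$\{(T^k\omega,\ell_k/|\ell_k|):k\in\Z\}$. It is compact, and invariant
under the map
\[
(\omega',\ell)\mapsto
\bigl(T\omega',\ \ell F_1(\omega')^{-1}/|\ell F_1(\omega')^{-1}|\bigr).
\]
Inequality \eqref{eq:info} holds for each shift of the orbit with the
same constant. So by continuity it holds at every point of $X$.

The average of $\phi(\omega',\ell)\deq\ln|\ell F_1(\omega')^{-1}|$ over
the times $-n\leq k<0$ of our orbit is
$\frac1n\ln(|\ell_0|/|\ell_{-n}|)\geq-C/n$. A limit point of the
corresponding empirical measures is an invariant probability measure on
$X$ with $\int\phi\geq0$. By Birkhoff's theorem and
Lemma~\ref{lem:oseledets}, there is $(\omega',\ell)\in X$ with $\omega'$
regular and
\begin{equation}
\label{eq:nondecay}
\lim_{t\to+\infty}\tfrac1t\ln|\ell\,G_t(\omega')^{-1}|\geq0.
\end{equation}
By regularity, $G_t=L_tD^tL_0^{-1}$ with $D=\diag(\mathrm e^{\chi_i})$
and $\ln\norm{L_t^{\pm1}}=o(t)$. If $\chi_i\leq0$, apply \eqref{eq:info}
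to the $i$-th column of $L_0$ and let $t\to\infty$: the $i$-th entry of
$\ell L_0$ vanishes. Hence $\ell G_t^{-1}=(\ell L_0)D^{-t}L_t^{-1}$
decays exponentially, contradicting \eqref{eq:nondecay}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Transversality and Structural Stability}

\begin{proof}[Proof of Corollary~\ref{cor:struct}]
By Theorem~\ref{thm:main} and Ma\~n\'e's theorem (Lemma~\ref{lem:mane}),
we must show that transversality with $Q=0$ holds if and only if every
tangent vector is a sum $\xi^++\xi^-$, where the orbit of $\xi^\pm$ tends
to $0$ as $t\to\pm\infty$.

A bounded cotangent orbit annihilates all such $\xi^\pm$, because the
pairing is constant in time. This gives one direction.

Conversely, assume transversality. Fix $\omega$ and put
$B_t\deq B(T^t\omega)$, with $B$ from Lemma~\ref{lem:form}. On
square-summable sequences, the operator
$(\mathcal L\xi)_t\deq\xi_t-F_t\xi_{t-1}$ has an adjoint sending
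$(\ell_t)$ to $d_t\deq\ell_t-\ell_{t+1}F_{t+1}$. Lemma~\ref{lem:form},
summed over $t\in\Z$, gives
\[
2m\norm\ell^2\leq
\sum_t\Bigl((\ell_t-d_t)B_t(\ell_t-d_t)^\top-\ell_tB_t\ell_t^\top\Bigr)
\leq C\norm d\,(\norm\ell+\norm d).
\]
So the adjoint is bounded below, and $\mathcal L$ is onto. Given a vector
$\zeta$, solve $(\mathcal L\xi)_0=\zeta$ and $(\mathcal L\xi)_t=0$ for
$t\neq0$. Then $\zeta=\xi_0-F_0\xi_{-1}$ is the required decomposition.
\end{proof}

\section{Fading-Memory Case: the Critical Learning Rate}

From now on $Q=0$, and $\eta\deq\alpha/(1+\alpha)$. For $\alpha>0$ the
filter is the natural gradient descent with constant learning rate $\eta$
\cite{Oll19}.

Let $E^1\oplus\dots\oplus E^p$ be the finest dominated splitting of the
tangent space over $\Omega$ (Appendix~\ref{sec:dyn}), possibly with
$p=1$. Let $\chi_i^-$ and $\chi_i^+$ be the infimum and supremum of the
Lyapunov exponents on $E^i$, over all ergodic measures on $\Omega$.

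\begin{defi}[Critical learning rate]
We set
\[
\chi_c\deq\min\{\chi_i^-:\chi_i^+\geq0\},\qquad
\eta_c\deq1-\mathrm e^{2\chi_c},
\]
with $\eta_c=-\infty$ if all the $\chi_i^+$ are negative.
\end{defi}

\begin{thm}[Critical learning rate]
\label{thm:crit}
Let $Q=0$ and $\alpha\geq0$. Assume that the system is
$\alpha$-detectable and that $\Omega$ is chain transitive. Then the
filter is robustly convergent if and only if $\eta>\eta_c$.
\end{thm}

In words, on each bundle that is not uniformly contracted, memory must
fade faster than the strongest contraction found in that bundle. On a
hyperbolic set $\eta_c<0$, and no fading is needed. For the time-one map
of a transitive Anosov flow, or if all exponents vanish, $\eta_c=0$ and
any fading suffices. For a chaotic system with no dominated splitting,
the fading must beat every contraction of the system. Better sensors do
not lower $\eta_c$.

The necessity part uses arbitrarily small Jacobian errors. They are not
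needed when the obstruction is carried by an actual trajectory.

\begin{prop}[Tangencies]
\label{prop:tangency}
Let $Q=0$. If a nonzero cotangent orbit satisfies $\ell_n\to0$ and
$(1+\alpha)^{n/2}\ell_{-n}\to0$ as $n\to+\infty$, then the filter does
not have finite gain.
\end{prop}

In the example of the introduction, let $\xi_0$ be the common tangent and
let $\ell_0$ annihilate it. Then $|\ell_t|$ is proportional to $|\xi_t|$
divided by the area expansion from time $0$ to time $t$. So
$|\ell_n|=|\mu_u|^{-n+o(n)}$ and $|\ell_{-n}|=|\mu_s|^{n+o(n)}$, and the
proposition applies when $\eta<1-\mu_s^2$.

\paragraph{Below the critical rate.}
Without noise, convergence survives along typical trajectories, on a
neighborhood that depends on the trajectory. No hyperbolicity is
required.

\begin{thm}[Almost sure convergence]
\label{thm:ae}
Let $Q=0$, $\alpha>0$, and assume $\alpha$-detectability. For every
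regular $\omega\in\Omega$, hence for almost every $\omega$ under any
invariant probability measure, there are $\delta>0$ and $C$ such that,
with exact observations and Jacobians, $|e_0|\leq\delta$ implies
\[
|e_t|\leq C(1-\eta)^{t/2}|e_0|\qquad(t\geq0).
\]
\end{thm}

Along the remaining trajectories, the local convergence theorem of
\cite{SG95,Kre02} can fail completely for this filter.

\begin{thm}[Divergence without noise]
\label{thm:div}
Let $\alpha>0$ and $\gamma\deq1+\alpha$. Consider the system with state
$s=(x,z)\in\R\times\R^2$, input $u=(b,a)\in\R\times\R^2$, and
\[
f(s,u)=(x,\ bz+ax^2),\qquad h(s,u)=s,\qquad R=P_0=\Id,\qquad Q=0.
\]
Let the true state and all observations be $0$. There is an input
sequence, taking only the four values
\[
u^-=(\gamma^{-5},0),\quad u'=(1,(1,0)),\quad u''=(1,(0,1)),\quad
u^+=(\gamma^3,0),
\]
such that $\limsup_t|e_t|=\infty$ for Lebesgue-almost every
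$\hat s_0\in\R^3$.
\end{thm}

\section{Proofs for Fading Memory}

Put $\beta\deq\frac12\ln(1+\alpha)$, so that $\eta>\eta_c$ means
$\chi_c>-\beta$. For sufficiency, we use the freedom in the factor $g$ of
Proposition~\ref{prop:suff} to rescale the Jacobians into a hyperbolic
system.

\begin{proof}[Proof of Theorem~\ref{thm:crit}, sufficiency]
Let $E^-$ be the sum of the $E^i$ with $\chi_i^+<0$, and $E^+$ the sum of
the others. By domination $\chi_i^+$ increases with $i$, so
$E^-\oplus E^+$ is a dominated splitting. Let $\phi^-(\omega)$ be the
maximum of $\frac1n\ln|G_n\xi|$ over unit vectors of $E^-$, and
$\phi^+(\omega)$ its minimum over unit vectors of $E^+$. By
Lemma~\ref{lem:uniform} and domination, we can fix $n$ so large that
\[
\phi^-<0,\qquad\phi^+>-\beta,\qquad\phi^-<\phi^+\qquad\text{on }\Omega.
\]
Let $\psi(\omega)$ be the point of $[-\beta,0]$ closest to
$(\phi^-+\phi^+)/2$. Then $\psi$ is continuous and $\phi^-<\psi<\phi^+$.
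(If $E^-=0$ take $\psi=-\beta$, and if $E^+=0$ take $\psi=0$.)

Replace $F_1$ by $\mathrm e^{-\psi}F_1$. By subadditivity, the new
exponents of any ergodic measure are at most $\max(\phi^--\psi)<0$ on
$E^-$, and at least $\min(\phi^+-\psi)>0$ on $E^+$. By
Lemma~\ref{lem:uniform}, the new tangent orbits tend to $0$ in the future
on $E^-$ and in the past on $E^+$. A bounded cotangent orbit annihilates
both bundles, hence is zero. Lemma~\ref{lem:form} for the rescaled
Jacobians now gives \eqref{eq:suff} with
$g=\mathrm e^{-2\psi}\in[1,1+\alpha]$.
\end{proof}

For necessity, we first show that a stable filter cannot have a very
small variance along a covector whose errors do not die out by
themselves.

Fix $\delta>0$ and $\delta'\geq0$. Call a run \emph{admissible} if it
follows a $\delta$-trajectory, with $e_0=0$, exact observations, and
Jacobian errors at most $\delta'$.

\begin{lem}[Uncorrected directions]
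\label{lem:blind}
Let $Q=0$ and $0<\lambda\leq1$. Assume that all admissible runs satisfy
\begin{equation}
\label{eq:gain}
|e_t|\leq C_1\max_{1\leq k\leq t}\lambda^{t-k}|w_k|.
\end{equation}
Let $(\ell_k)$ be a cotangent orbit along $\omega\in\Omega$ with
$|\ell_0|=1$ and $\lambda^n\ell_n\to0$ as $n\to+\infty$. Then the
following holds for all small $\eps>0$. If an admissible run follows an
$\eps$-trajectory $\tilde\omega$, and $\tau\geq0$ is such that
$\tilde\omega_{\tau+k}=\omega_k$ for all $k\geq0$, then
$\ell_0P_\tau\ell_0^\top>\eps$.
\end{lem}

\begin{proof}
Fix $n\geq1$ with $C_0C_1\lambda^{n-1}|\ell_n|\leq|\ell_1|/2$. The
constants in $O(\cdot)$ below may depend on $n$, but not on $\eps$,
$\tau$ or the run. Suppose that $\ell_0P_\tau\ell_0^\top\leq\eps$.

Keep the run up to time $\tau$, and use exact Jacobians afterwards.
Modify the true states at times $\tau+1,\dots,\tau+n$ so that
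\[
w_{\tau+1}=\pm\eps\,\ell_1^\top/|\ell_1|,\qquad
w_{\tau+2}=\dots=w_{\tau+n}=0.
\]
This is an $O(\eps)$-trajectory, so the new run is admissible. By
\eqref{eq:gain}, $e_\tau=O(\eps)$ and
\begin{equation}
\label{eq:small}
|e_{\tau+k}|\leq C_0C_1\lambda^{k-1}\eps\qquad(1\leq k\leq n).
\end{equation}
Hence
$\hat\ell_k\deq\ell_0\hat F_{\tau+1}^{-1}\cdots\hat F_{\tau+k}^{-1}$
equals $\ell_k+O(\eps)$. Since $Q=0$ and $P_t\leq P_{t|t-1}$, we have
$\hat\ell_kP_{\tau+k}\hat\ell_k^\top\leq(1+\alpha)^k\eps$. So
$\hat\ell_kK_{\tau+k}=O(\sqrt\eps)$ by \eqref{eq:joseph}. The innovations
are $O(\eps)$, and therefore
\[
\hat\ell_ke_{\tau+k}
=\hat\ell_{k-1}e_{\tau+k-1}-\hat\ell_kw_{\tau+k}+O(\eps^{3/2}).
\]
Summing over $k$ gives
$\ell_ne_{\tau+n}=\ell_0e_\tau\mp\eps|\ell_1|+O(\eps^{3/2})$. For one of
the two signs, this has modulus at least $\eps|\ell_1|-O(\eps^{3/2})$. By
\eqref{eq:small} its modulus is at most $\eps|\ell_1|/2$, a contradiction
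for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tangency}]
Finite gain is \eqref{eq:gain} with $\lambda=1$ and $\delta'=0$.
Normalize $|\ell_0|=1$ and run the undisturbed filter along
$T^{-\tau}\omega$. Then
$\ell_0P_\tau\ell_0^\top\leq(1+\alpha)^\tau\ell_{-\tau}P_0\ell_{-\tau}^\top$,
which tends to $0$ as $\tau\to\infty$. This contradicts
Lemma~\ref{lem:blind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}, necessity]
Suppose that the filter is robustly convergent, so that \eqref{eq:gain}
holds with $\lambda<1$ and $\delta'=\delta$. Suppose also that
$\chi_i^+\geq0$ and $\chi_i^-\leq-\beta$ for some $i$. Let $E^*$ be the
bundle of covectors vanishing on all $E^j$ with $j\neq i$. Its exponents
are the opposites of those of $E^i$. We will make the variance collapse
along one covector of $E^*$, then steer this covector to one forbidden by
Lemma~\ref{lem:blind}.

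Since $\chi_i^+>\ln\lambda$, some $\omega^+\in\Omega$ has a cotangent
orbit $(\ell_k^+)$ in $E^*$ with $|\ell_0^+|=1$ and
$\lambda^n\ell_n^+\to0$. Fix $\eps$ small enough for
Lemma~\ref{lem:blind} to apply to this orbit, and small compared with
$\delta$.

Choose $0<\theta<1$ with $(1-\theta)\norm{F_1}\leq\delta$ on $\Omega$.
Since $\chi_i^-+\ln\theta<-\beta$, some $\omega^-\in\Omega$ has a
cotangent orbit $(\ell_k^-)$ in $E^*$ with $|\ell_0^-|=1$ and
\[
V_n\deq(1+\alpha)^n\theta^{2n}|\ell_n^-|^{-2}\longrightarrow0.
\]

By Lemma~\ref{lem:selgrade}, the cotangent dynamics on the lines of $E^*$
is chain transitive. So for each $n$ there is a chain
$(\omega^t,\R\ell^t)_{n\leq t\leq\tau}$, with $|\ell^t|=1$, from
$(T^n\omega^-,\R\ell_n^-)$ to $(\omega^+,\R\ell_0^+)$, whose jumps are
less than $\eps/2$ both in $\Omega$ and in angle. The starting points of
such chains of a given length form an open set. By compactness we can
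thus take $\tau-n\leq L$, with $L$ independent of $n$.

Extend the chain by $\omega^t\deq T^t\omega^-$ for $t\leq n$ and
$\omega^t\deq T^{t-\tau}\omega^+$ for $t\geq\tau$, and put
$\tilde\omega_t\deq\omega^t_0$. By the triangle inequality,
\[
\min\bigl(1,|\omega_0^{t+k}-\omega_k^t|\bigr)
\leq(1+2+\dots+2^{|k|})\,\eps/2\leq2^{|k|}\eps,
\]
so $\tilde\omega$ is an $\eps$-trajectory. Run the filter along
$\tilde\omega$ with $e_0=0$, exact observations, exact $\hat H_t$, and
\[
\hat F_t\deq\theta F_t(\omega^-)\quad(t\leq n),\qquad
\hat F_t\deq U_tF_1(\omega^{t-1})\quad(n<t\leq\tau).
\]
Here $U_t$ is a rotation with $\norm{U_t-\Id}\leq\eps$, chosen so that
$\ell^{t-1}\hat F_t^{-1}\in\R\ell^t$. After time $\tau$ use exact
Jacobians.

This run is admissible. Up to time $n$ we have $e_t=0$, so the Jacobian
errors are at most $\delta$ by the choice of $\theta$. For $n<t\leq\tau$
we argue by induction. If the errors before time $t$ are at most
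$\delta$, then \eqref{eq:gain} gives $|e_{t-1}|\leq C_0C_1\eps$, because
$e_{t-1}$ does not depend on later Jacobians. So the Jacobian error at
time $t$ is at most $C\eps\leq\delta$, where $C$ does not depend on
$\eps$, $n$ or $L$.

Finally, $P_t\leq(1+\alpha)\hat F_tP_{t-1}\hat F_t^\top$ gives
$\ell^nP_n(\ell^n)^\top\leq\norm{P_0}V_n$, and then
\[
\ell_0^+P_\tau(\ell_0^+)^\top\leq C^L\norm{P_0}V_n.
\]
For large $n$ this is less than $\eps$, contradicting
Lemma~\ref{lem:blind}.
\end{proof}

For Theorem~\ref{thm:ae} we return to the corrected metric, with a
correction that shrinks slowly in time.

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Let $g\deq1+\alpha$, and write $F_t=L_tDL_{t-1}^{-1}$ as in
Lemma~\ref{lem:oseledets}. Choose $\theta\in(g^{-1/2},1)$ which is not an
eigenvalue of $gD^2$. Let $\Sigma$ be the diagonal matrix of the signs of
$gD^2-\theta\Id$, and put $B_t\deq\eps\,\theta^tL_t\Sigma L_t^\top$. Then
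\[
gF_tB_{t-1}F_t^\top-B_t
=\eps\,\theta^{t-1}L_t\,(gD^2-\theta\Id)\Sigma\,L_t^\top.
\]
Since $\norm{L_t^{\pm1}}^2\leq C\theta^{-t/4}$, this is at least
$2m_t\Id$ with $m_t\deq c\,\eps\,\theta^{5t/4}$, while
$\norm{B_t}\leq C\eps\,\theta^{3t/4}$. In particular
$\norm{B_t}^2/m_t\leq C\eps$. Fix $\eps$ so small that $W_0=P_0-B_0>0$
and that \eqref{eq:key2} holds for all $t$, with $m=m_t$.

Suppose that $|e_k|\leq c_1\theta^{k/2}$ for all $k<t$, where $c_1$ is a
small constant. Then Lemma~\ref{lem:upper} applies. Moreover, for
$k\leq t$, replacing $F_k$ by $\hat F_k$ changes $gF_kB_{k-1}F_k^\top$ by
at most $Cc_1\eps\,\theta^{5k/4}\leq m_k$. So \eqref{eq:key1} holds, and
Lemma~\ref{lem:key} gives
\[
\tfrac14m_k\Id\leq W_k\leq C\Id,\qquad
\norm{A_ke}_k\leq g^{-1/2}\norm e_{k-1}\qquad(1\leq k\leq t).
\]
By \eqref{eq:taylor}, $|e_k-A_ke_{k-1}|\leq C|e_{k-1}|^2$. Hence
$\rho_k\deq g^{k/2}\norm{e_k}_k$ satisfies
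\[
\rho_k\leq\rho_{k-1}+C\theta^{-5k/8}g^{-k/2}\rho_{k-1}^2
\leq\rho_{k-1}+C\theta^{3k/8}\rho_{k-1}^2.
\]
The coefficients are summable, so $\rho_k\leq2\rho_0$ for $k\leq t$ if
$\rho_0$ is below a constant independent of $t$. Thus
$|e_t|\leq Cg^{-t/2}|e_0|$, which is at most $c_1\theta^{t/2}$ for small
$|e_0|$. This closes the induction, and $g^{-1}=1-\eta$.
\end{proof}

In the last proof, the variance of $z$ first collapses. The quadratic
term then creates an error that points away from the dominant direction
of $P_t$, and this error is expanded before the variance recovers.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Describe the Gaussian $\gaussian(\hat s_t,P_t)$ by the law of $x$ and the
law of $z$ given $x$:
\[
x\sim\gaussian(\hat x,p),\qquad z\mid x\sim\gaussian(\zeta+\nu x,\ q\Id),
\]
with $\zeta,\nu\in\R^2$. Thus $\hat z=\zeta+\nu\hat x$. Initially
$p=q=1$, $\nu=0$ and $\zeta=\hat z_0$. The filter preserves this form.
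The transition step keeps $\hat x$ and gives
\[
p'=\gamma p,\qquad q'=\gamma b^2q,\qquad
\zeta'=b\zeta-a\hat x^2,\qquad\nu'=b\nu+2a\hat x.
\]
The observation step multiplies the density by
$\exp(-(x^2+|z|^2)/2)$, which gives
\[
(\zeta,\nu,q)\gets\frac{(\zeta',\nu',q')}{1+q'},\qquad
\frac1p\gets\frac1{p'}+1+\frac{|\nu'|^2}{1+q'},\qquad
\frac{\hat x}p\gets\frac{\hat x}{p'}-\frac{\zeta'\cdot\nu'}{1+q'}.
\]
Note that $q$ depends only on the inputs.

Fix any input word of length $j$, and follow it by the block
$(u^-)^n\,u'\,u''\,(u^+)^n$. We claim that for almost every $\hat s_0$,
the error at the end of the block tends to infinity with $n$.

After the $n$ inputs $u^-$, we have $\zeta,\nu=O(\gamma^{-5n})$ and
$q=O(\gamma^{-9n})$, and $p\to\alpha/\gamma$. Also $\gamma^n\hat x/p$ has
a limit $X$. Explicitly, $X$ is the value of
$\hat x/p-C\,\zeta\cdot\nu$ at time $j$, where $C$ depends only on the
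word. So $X$ is a rational function of $\hat s_0$. It equals
$\gamma^{-j}\hat x_0+O(|\hat s_0|^2)$ near $0$, so it is nonzero almost
everywhere. Assume $X\neq0$, and let $r$ be the value of $\hat x$ after
these $n$ steps. Then $|r|$ is of exact order $\gamma^{-n}$.

After $u'$ we have $\hat x=r/\gamma+o(r)$. So after $u''$,
\[
\zeta=-r^2\,(1,\gamma^{-2})+o(r^2),\qquad
\nu=2r\,(1,\gamma^{-1})+o(r).
\]
These two directions differ, hence
$\dist(\zeta,\R\nu)\geq c\gamma^{-2n}$ for large $n$. At the $k$-th input
$u^+$ we have $q'=O(\gamma^{7k-9n})$. So the last $n$ steps multiply both
$\zeta$ and $\nu$ by the same scalar $(1+o(1))\gamma^{3n}$. At the end,
\[
|\hat z|=|\zeta+\nu\hat x|\geq\dist(\zeta,\R\nu)\geq c\gamma^n,
\]
which proves the claim.

Now concatenate such blocks. Choose the $i$-th so long that the error at
its end exceeds $i$, except for a set of $\hat s_0$ of standard Gaussian
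measure at most $2^{-i}$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

{\small
\appendix

\section{Appendix: Reminder on Lyapunov Exponents and Splittings}
\label{sec:dyn}

We collect the published results used above. The first three hold for any
continuous invertible matrices $F_1(\omega)$ over a homeomorphism $T$ of
a compact metric space.

\begin{lem}[Oseledets \cite{Ose68}]
\label{lem:oseledets}
Call $\omega$ \emph{regular} if $F_t=L_tDL_{t-1}^{-1}$ for all $t\geq1$,
where $D=\diag(\mathrm e^{\chi_1},\dots,\mathrm e^{\chi_d})$ and
$\ln\norm{L_t^{\pm1}}=o(t)$. Under any invariant probability measure,
almost every $\omega$ is regular. If the measure is ergodic, the
\emph{Lyapunov exponents} $\chi_i$ are almost surely constant, up to
order. The same holds on any continuous invariant subbundle.
\end{lem}

To obtain this form from the usual one, take a basis $(\xi^i)$ adapted to
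the Oseledets splitting, and let $L_t$ have columns
$\mathrm e^{-t\chi_i}G_t\xi^i$. Both $\ln\norm{L_t}$ and $\ln|\det L_t|$
are $o(t)$.

\begin{lem}[Uniform growth rates \cite{Sch98,StS00}]
\label{lem:uniform}
Let $E$ be a continuous invariant subbundle. As $n\to\infty$, the maximum
of $\frac1n\ln|G_n(\omega)\xi|$, over $\omega\in\Omega$ and unit vectors
$\xi\in E(\omega)$, tends to the supremum of the exponents on $E$ of
ergodic measures. The minimum tends to their infimum.
\end{lem}

A splitting $E^1\oplus\dots\oplus E^p$ into continuous invariant
subbundles of constant dimensions is \emph{dominated} if, for all large
$n$, $|G_n(\omega)\xi|\leq\frac12|G_n(\omega)\xi'|$ for all $\omega$ and
all unit vectors $\xi\in E^i(\omega)$, $\xi'\in E^j(\omega)$ with $i<j$.
Grouping consecutive bundles preserves domination, and there is a unique
\emph{finest} dominated splitting \cite[App.~B]{BDV05}. The annihilators
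of the sums $\bigoplus_{j\neq i}E^j$ form, in reverse order, the finest
dominated splitting for the cotangent dynamics $\ell\mapsto\ell F_1^{-1}$.

A map $T$ is \emph{chain transitive} if, for every $\eps>0$, any point
can be joined to any other by a finite sequence with
$\dist(T\omega^{t-1},\omega^t)<\eps$.

\begin{lem}[Selgrade \cite{Sel75}]
\label{lem:selgrade}
If $\Omega$ is chain transitive and $E$ is a bundle of the finest
dominated splitting, then the induced map on the space of pairs formed by
$\omega\in\Omega$ and a line of $E(\omega)$ is chain transitive.
\end{lem}

See also \cite[Ch.~5]{CK00}, where domination is called exponential
separation. These references treat flows; the statement for maps follows
by suspension.

\begin{lem}[Ma\~n\'e \cite{Man77}]
\label{lem:mane}
A $C^1$ diffeomorphism $f$ of a closed manifold is structurally stable if
and only if every tangent vector is a sum $\xi^++\xi^-$ with
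$|Df^t\xi^\pm|\to0$ as $t\to\pm\infty$.
\end{lem}

This is the formulation given in \cite[Prop.~4]{PT10}.

\section{The Filter in Charts on a Manifold}
\label{sec:charts}

On a closed Riemannian manifold, fix a finite atlas whose charts extend
smoothly beyond the closures of their domains, and $\rho>0$ such that
every ball of radius $\rho$ lies in one domain. At time $t$, pick any
chart containing the $\rho$-ball around $\hat s_{t|t-1}$ (around
$\hat s_0$ if $t=0$), and apply Definition~\ref{def:ekf} with $f$ read
from the chart of time $t-1$ to that of time $t$. This is the descent in
a sequence of charts of \cite[Def.~2]{Oll19}. The matrix $P_0$ is the
value at $\hat s_0$ of a continuous positive definite field. While the
errors are small, $s_t$ and $\hat s_t$ lie in the current chart, and
$e_t$ is their difference there.

The objects attached to a trajectory of $\Omega$, such as $F_t$, $H_t$,
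$B$, $\Psi_t$ and $\Pi_t$, are tensors. So the arguments that involve
only them are intrinsic. Lemma~\ref{lem:key} is an algebraic statement
about a single step. The other arguments use coordinates only through
uniform continuity and Taylor's formula, whose constants are uniform over
the atlas. In Lemma~\ref{lem:lin} the charts may depend on $\eps$, but
there are finitely many choices up to time $t$, and all give the same
limit. Thus Theorem~\ref{thm:main} holds on closed manifolds, for any
rule for choosing the charts.

}
\end{document}
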